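\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\flow}{f_{\rm low}}
\newcommand{\IS}{\mathcal{I}_S}
\newcommand{\IT}{\mathcal{I}_T}
\newcommand{\Ch}{\widehat C}

\title{A short complexity proof for adaptive cubic regularization\\
with dynamic inexact Hessian information}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the $O(\epsilon^{-3/2})$ iteration bound of Bellavia,
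Gurioli and Morini for Adaptive Regularization with Cubics with dynamic Hessian
accuracy. One inequality controls both the Hessian error and the residual of the
subproblem. The complexity bound, evaluated at the current iterate, then serves
as its own potential function. The original constants are recovered, and a
boundedness hypothesis on the exact Hessian is removed. The second-order bound
is a corollary. We also make two corrections to the original statement and show
by examples that both are necessary.
\end{abstract}

\section{Introduction}
Adaptive Regularization with Cubics (ARC) addresses the problem
\begin{equation}\label{Pb}
\min_{x\in\R^n} f(x),
\end{equation}
with $f$ smooth, bounded below and possibly nonconvex. It finds a point with
$\|\nabla f(x)\|\le\epsilon$ in $O(\epsilon^{-3/2})$ iterations
\cite{Birgin,ARC2}, even if the Hessian is known only up to an error
proportional to the length of the step. That length is not available when the
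Hessian is approximated. Bellavia, Gurioli and Morini \cite{BGM} avoid this
circularity by switching between two computable tolerances: a constant $C$ and a
multiple of the gradient norm. Their main result, \cite[Theorem~4.2]{BGM}, gives
explicit bounds $\IS$ and $\IT$, of order $\epsilon^{-3/2}$, on the successful
and on the total iterations.

The proof in \cite{BGM} rests on three lemmas and treats two stopping criteria
for the subproblem by different arguments. It then counts three classes of
iterations separately, using two telescoping sums, a product estimate for the
regularization parameter, and a study of the order in which switches can occur.
The proof given here consists of one lemma and a table with three rows. It comes
from two observations.
\begin{itemize}
\item The inequality that bounds the Hessian error also bounds the residual of
the subproblem. The second stopping criterion therefore needs no argument of its
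own, and no bound on $\nabla^2f$.
\item If $\IT$ is evaluated at the current iterate instead of the initial one,
and the binary state of the switch is added, the result drops by at least one at
every iteration but the last. This replaces the three counts.
\end{itemize}

Our statement departs from the printed one in two respects. First, the bounds
are $\IS+1$ and $\IT+2$, because the count in \cite{BGM} omits the final step and
one initial rejection. Second, the constants in \cite{BGM} rely on the Hessian
error being at most $C$ on steps of length at least one. This is part of
\cite[Assumption~3.4]{BGM}, but the algorithm does not enforce it. We obtain the
original constants whenever it holds, and the same bound with $C$ enlarged when
it does not. Without either correction the statement is false.

Section~\ref{frame} recalls the algorithm. The proof occupies
Sections~\ref{step} and~\ref{complexity}, and Section~\ref{second} deduces the
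second-order bound. The two corrections are treated in Section~\ref{constants},
and earlier analyses are compared with ours in Section~\ref{related}.

\medskip\noindent
{\bf Notations.} We use $\|\cdot\|$ for the Euclidean norm and the induced matrix
norm. Given an iterate $x_k$, a trial step $s_k$, a Hessian approximation $B_k$
and a lower bound $\flow$ on $f$, we set
\[
g_k=\nabla f(x_k),\qquad t_k=\|s_k\|,\qquad
\Delta_k=\nabla^2f(x_k)-B_k,\qquad F_k=f(x_k)-\flow .
\]

\section{The adaptive regularization framework}\label{frame}
At iteration $k$, the objective in \eqref{Pb} is replaced by the model
\[
m_k(s)=T_k(s)+\frac{\sigma_k}{3}\|s\|^3,\qquad
T_k(s)=f(x_k)+g_k^Ts+\frac12 s^TB_ks .
\]
The trial step must satisfy $m_k(s_k)<m_k(0)$. Thus $t_k>0$ and
\begin{equation}\label{desc}
f(x_k)-T_k(s_k)>\frac{\sigma_k}{3}\,t_k^3 .
\end{equation}
Its residual $r_k=\nabla m_k(s_k)=g_k+B_ks_k+\sigma_kt_ks_k$ must meet one of the
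following criteria, which is fixed for the whole run:
\begin{align}
\|r_k\|&\le\theta\min(t_k^2,\|g_k\|),\label{tcA}\\
\|r_k\|&\le\theta\min(1,t_k)\,\|g_k\|.\label{tcB}
\end{align}
The method below is \cite[Algorithm~3.1]{BGM}, with its flag written as
$\varphi_k\in\{0,1\}$. Unless updated, $x_k$, $\sigma_k$ and $\varphi_k$ carry
over to the next iteration.

\begin{center}
\fbox{\parbox{0.95\textwidth}{
{\bf Algorithm 2.1: ARC with dynamic Hessian accuracy \cite{BGM}}

\smallskip
{\bf Step 0.} Choose $x_0$, $\epsilon>0$, $C>0$, $\theta\in(0,1)$,
$\alpha\in[0,2/3)$ and
\[
0<\sigma_{\min}\le\sigma_0,\qquad 0<\eta_1\le\eta_2<1-\tfrac32\alpha,\qquad
0<\gamma_1<1<\gamma_2<\gamma_3 .
\]
Set $k=0$ and $\varphi_0=1$.

\smallskip
{\bf Step 1.} Stop if $\|g_k\|\le\epsilon$.

\smallskip
{\bf Step 2.} Let $C_k=C$ if $\varphi_k=1$, and $C_k=\alpha(1-\theta)\|g_k\|$ if
$\varphi_k=0$. Form a symmetric $B_k$ with $\|\Delta_k\|\le C_k$.

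\smallskip
{\bf Step 3.} Find $s_k$ satisfying \eqref{desc} and the chosen criterion,
\eqref{tcA} or \eqref{tcB}.

\smallskip
{\bf Step 4.} If $t_k<1$, $\varphi_k=1$ and $C>\alpha(1-\theta)\|g_k\|$, reject
the step: set $\varphi_{k+1}=0$, increment $k$ and return to Step~2.

\smallskip
{\bf Step 5.} Let $\rho_k=(f(x_k)-f(x_k+s_k))/(f(x_k)-T_k(s_k))$ and pick
\[
\sigma_{k+1}\in
\begin{cases}
[\max(\sigma_{\min},\gamma_1\sigma_k),\,\sigma_k]&\text{if }\rho_k\ge\eta_2,\\
[\sigma_k,\,\gamma_2\sigma_k]&\text{if }\eta_1\le\rho_k<\eta_2,\\
[\gamma_2\sigma_k,\,\gamma_3\sigma_k]&\text{if }\rho_k<\eta_1.
\end{cases}
\]
If $\rho_k\ge\eta_1$, the iteration is \emph{successful}: set $x_{k+1}=x_k+s_k$,
set $\varphi_{k+1}=1$ if $t_k\ge1$ and $\varphi_{k+1}=0$ otherwise, increment $k$
and return to Step~1.

If $\rho_k<\eta_1$, reject the step: set $B_{k+1}=B_k$ and $C_{k+1}=C_k$,
increment $k$ and return to Step~3.
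}}
\end{center}

\section{One step with the inexact Hessian}\label{step}
We work under the following hypotheses from \cite{BGM}.

\begin{assumption}\label{assf}
The function $f$ is of class $C^2$ on $\R^n$, $f\ge\flow$, and
\[
\|\nabla^2f(x_k+\tau s_k)-\nabla^2f(x_k)\|\le L\tau t_k
\qquad\text{for all $k$ and all $\tau\in[0,1]$.}
\]
\end{assumption}

\begin{assumption}\label{assB}
There is $\kappa_B\ge0$ such that $\|B_k\|\le\kappa_B$ for all $k$.
\end{assumption}

Let $\Ch$ be a constant such that
\begin{equation}\label{long}
\|\Delta_k\|\le\Ch\qquad\text{whenever } t_k\ge1 .
\end{equation}
In the setting of \cite[Assumption~3.4]{BGM} one simply has $\Ch=C$.
Proposition~\ref{Chat} shows that a suitable $\Ch$, independent of $\epsilon$,
exists in any case, so \eqref{long} is not an additional hypothesis. Define
\begin{equation}\label{smax}
\sigma_*=\max\left\{\frac{3\Ch+L}{2(1-\eta_2)},\,
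\frac{3\alpha\kappa_B+L}{2-3\alpha-2\eta_2}\right\},\qquad
\sigma_{\max}=\max\{\sigma_0,\gamma_3\sigma_*\},\qquad
\kappa_u=\frac{3}{\eta_1\sigma_{\min}} .
\end{equation}
Further, let $\mu(\sigma)=\max\{\Ch,\alpha(\kappa_B+\sigma)\}$ and
\begin{equation}\label{zeta}
\frac1\zeta=\mu(\sigma_{\max})+\frac L2+\sigma_{\max}+\theta\omega,\qquad
\omega=\begin{cases}
1&\text{under \eqref{tcA}},\\
(\kappa_B+\sigma_{\max})/(1-\theta)&\text{under \eqref{tcB}}.
\end{cases}
\end{equation}

\begin{lemma}\label{one}
Let Assumptions~\ref{assf} and~\ref{assB} hold. Then $\sigma_k\le\sigma_{\max}$
for all $k$, and every successful iteration satisfies
\begin{equation}\label{progress}
\kappa_u(F_k-F_{k+1})\ \ge\ t_k^3\ \ge\ (\zeta\|g_{k+1}\|)^{3/2}.
\end{equation}
\end{lemma}

\begin{proof}
Consider an iteration that reaches Step~5, and drop the index $k$. Both criteria
give $\|r\|\le\theta\|g\|$, so that $(1-\theta)\|g\|\le\|B\|t+\sigma t^2$.
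Multiplying by $\min(1,t)$ yields
\begin{equation}\label{key}
(1-\theta)\min(1,t)\,\|g\|\le(\|B\|+\sigma)\,t^2 .
\end{equation}
If $t<1$, passing Step~4 implies $\|\Delta\|\le\alpha(1-\theta)\|g\|$, which is at
most $\alpha(\kappa_B+\sigma)t$ by \eqref{key}. Together with \eqref{long}, this
gives in all cases
\begin{equation}\label{Delta}
\|\Delta\|\le\mu(\sigma)\min(1,t).
\end{equation}
Hence $\|\nabla^2f(x+\tau s)-B\|\le(\mu(\sigma)+\tau L)\,t$ for $\tau\in[0,1]$,
and Taylor's formula with integral remainder gives
\begin{equation}\label{taylor}
f(x+s)-T(s)\le\frac{3\mu(\sigma)+L}{6}\,t^3,\qquad
\|\nabla f(x+s)-g-Bs\|\le\Bigl(\mu(\sigma)+\frac L2\Bigr)t^2 .
\end{equation}

By the first estimate and \eqref{desc}, we have
$1-\rho\le(3\mu(\sigma)+L)/(2\sigma)$, and this is at most $1-\eta_2$ when
$\sigma\ge\sigma_*$. So the regularization parameter can increase only from a
value below $\sigma_*$, and then by a factor of at most $\gamma_3$. Therefore it
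never exceeds $\sigma_{\max}$.

The left inequality in \eqref{progress} follows from \eqref{desc},
$\rho\ge\eta_1$ and $\sigma\ge\sigma_{\min}$. For the right one, note that
$\|r\|\le\theta\omega t^2$: this is immediate under \eqref{tcA}, and follows from
\eqref{key} under \eqref{tcB}. Since $g+Bs=r-\sigma ts$, the second estimate in
\eqref{taylor} gives $\|\nabla f(x+s)\|\le t^2/\zeta$.
\end{proof}

\begin{remark}\label{same}
For $\Ch=C$, the constants $\sigma_{\max}$ and $\kappa_u$ are those of
\cite{BGM}, and so is $\zeta$ under \eqref{tcA}. Under \eqref{tcB}, the analysis
in \cite{BGM} also assumes $\|\nabla^2f\|\le\kappa_H$ on the path of iterates, and
uses
\begin{equation}\label{zetaH}
\frac1\zeta=\frac{\mu(\sigma_{\max})+L/2+\theta\kappa_H+\sigma_{\max}}{1-\theta}.
\end{equation}
With that hypothesis, Lemma~\ref{one} holds for this $\zeta$ too. Indeed,
\eqref{Delta} gives $\|B\|\le\kappa_H+\mu(\sigma_{\max})$, so by \eqref{key} this
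number may replace $\kappa_B$ in $\omega$. The value of $1/\zeta$ in \eqref{zeta}
then becomes $L/2+(\mu(\sigma_{\max})+\theta\kappa_H+\sigma_{\max})/(1-\theta)$,
which does not exceed the value in \eqref{zetaH}.
\end{remark}

\section{Complexity analysis}\label{complexity}
We can now prove the main result.

\begin{theorem}\label{main}
Let Assumptions~\ref{assf} and~\ref{assB} hold, and let $\zeta$ be as in
\eqref{zeta} or as in Remark~\ref{same}. Put $\kappa_s=\kappa_u\zeta^{-3/2}$,
$a=|\log\gamma_1|/\log\gamma_2$ and
\[
\IS=\left\lfloor\kappa_s\frac{f(x_0)-\flow}{\epsilon^{3/2}}\right\rfloor,\qquad
\IT=(1+a)\,\IS+\bigl\lfloor\kappa_u(f(x_0)-\flow)\bigr\rfloor
+\frac{\log(\sigma_{\max}/\sigma_0)}{\log\gamma_2}.
\]
Then Algorithm~2.1 stops at a point with $\|\nabla f\|\le\epsilon$ after at most
$\IS+1$ successful iterations and at most $\IT+2$ iterations in all.
\end{theorem}

\begin{proof}
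Consider the nonnegative quantities
\[
P_k=\left\lfloor\frac{\kappa_uF_k}{(\zeta\epsilon)^{3/2}}\right\rfloor,\qquad
Q_k=\lfloor\kappa_uF_k\rfloor+\varphi_k,\qquad
R_k=\frac{\log(\sigma_{\max}/\sigma_k)}{\log\gamma_2},
\]
and let $\Phi_k=(1+a)P_k+Q_k+R_k$. Then $P_0=\IS$ and $\Phi_0=\IT+1$. An
iteration with $\|g_{k+1}\|>\epsilon$ changes them as follows.
\begin{center}
\begin{tabular}{lccc}
\toprule
Iteration $k$ & $P_k-P_{k+1}$ & $Q_k-Q_{k+1}$ & $R_k-R_{k+1}$\\
\midrule
successful         & $\ge1$ & $\ge0$ & $\ge-a$\\
rejected at Step 4 & $0$    & $1$    & $0$\\
rejected at Step 5 & $0$    & $0$    & $\ge1$\\
\bottomrule
\end{tabular}
\end{center}
The first entry of the first row follows from \eqref{progress}. So does the
second: the flag can rise only if $t_k\ge1$, and then $\kappa_uF_k$ drops by at
least one. All other entries restate the update rules.

In each row $\Phi_k-\Phi_{k+1}\ge1$. If iteration $k$ is executed, then
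$\|g_j\|>\epsilon$ for all $j\le k$, so the table applies to the $k$ preceding
iterations. Hence $k\le\Phi_0=\IT+1$, and at most $P_0=\IS$ of those iterations
are successful. Adding the last iteration gives both bounds.
\end{proof}

\section{Second-order critical points}\label{second}
The variant in \cite[Section~5]{BGM}, which follows \cite{CGT}, replaces Step~1
by the stopping test
\[
\|g_k\|\le\epsilon\quad\text{and}\quad\lambda_{\min}(B_k)\ge-\epsilon_H,
\]
which we apply whenever $B_k$ is formed. When $\lambda_{\min}(B_k)<0$, it also
requires $m_k(s_k)\le m_k(\tau v_k)$ for all $\tau\ge0$. Here $v_k$ is a unit
vector with $g_k^Tv_k\le0$ and $v_k^TB_kv_k\le\kappa_{\rm snc}\lambda_{\min}(B_k)$,
for a fixed $\kappa_{\rm snc}\in(0,1]$. Lemma~\ref{one} does not use the stopping
test, so it remains valid.

\begin{corollary}
Let Assumptions~\ref{assf} and~\ref{assB} hold, and put
$\kappa_e=6\sigma_{\max}^2/(\eta_1\kappa_{\rm snc}^3)$. The variant performs at
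most $N=\IS+1+\lfloor\kappa_eF_0/\epsilon_H^3\rfloor$ successful iterations and at
most $(2+a)N+R_0+1$ iterations in all. For $\epsilon,\epsilon_H\in(0,1]$, both
bounds are $O(\max(\epsilon^{-3/2},\epsilon_H^{-3}))$.
\end{corollary}

\begin{proof}
A successful step that arrives at a point with gradient norm above $\epsilon$
lowers $P_k$. Hence at most $\IS+1$ successful steps start from such a point. Any
other successful iteration has $\lambda_{\min}(B_k)<-\epsilon_H$, and the choice
$\tau=\kappa_{\rm snc}\epsilon_H/\sigma_k$ gives
\[
F_k-F_{k+1}\ge\eta_1\bigl(m_k(0)-m_k(\tau v_k)\bigr)
\ge\eta_1\Bigl(\frac{\kappa_{\rm snc}\epsilon_H}{2}\tau^2
-\frac{\sigma_k}{3}\tau^3\Bigr)\ge\frac{\epsilon_H^3}{\kappa_e}.
\]
This proves the first bound. The second follows because the nonnegative quantity
$R_k+\varphi_k$ falls by at least $1$ at a rejection and rises by at most $1+a$
at a success.
\end{proof}

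\section{The constants in the bound}\label{constants}
This section justifies the two differences between Theorem~\ref{main} and
\cite[Theorem~4.2]{BGM}.

\subsection{The additive terms}
Neither $\IS+1$ nor $\IT+2$ can be lowered.

\begin{example}
Take $f(x)=x^2/2$ on $\R$, $\flow=0$, $x_0=2\epsilon$ and $B_k=1$, and minimize
the models exactly. Let $\Ch=C$ and $\sigma_0\ge\gamma_3\sigma_*$, so that
$\sigma_{\max}=\sigma_0$. Since $F_0=2\epsilon^2$, we have $\IS=\IT=0$ for small
$\epsilon$. The first trial step is $-t$, where $t+\sigma_0t^2=2\epsilon$, and for
small $\epsilon$ it is rejected at Step~4. The next iteration accepts the same
step and reaches $x_2=\sigma_0t^2\le4\sigma_0\epsilon^2\le\epsilon$. There are two
iterations, and one of them is successful.
\end{example}

\subsection{The Hessian error on long steps}
It is stated in \cite[Section~3]{BGM} that Assumption~3.4 there holds by
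construction at every iteration reaching Step~5. However, $t_k\ge1$ may occur
while $\varphi_k=0$ and $C_k=\alpha(1-\theta)\|g_k\|>C$. Capping $C_k$ at $C$ in
Step~2 guarantees \eqref{long} with $\Ch=C$. Without the cap, a larger constant
is always available.

\begin{proposition}\label{Chat}
Let Assumptions~\ref{assf} and~\ref{assB} hold, and put $D=3F_0/\eta_1$. Choose
$\Ch\ge C$ so large that
\[
\Ch\ge L+3\kappa_B+(D^2\sigma_{\max})^{1/3},
\]
which is possible since $\sigma_{\max}$ in \eqref{smax} grows linearly with $\Ch$.
Then $\|\Delta_k\|\le\Ch$ for all $k$.
\end{proposition}

\begin{proof}
Suppose that $k$ is the first index with $\|\Delta_k\|>\Ch$. Then $C_k>C$. The
tolerance is at most $C$ initially, after a rejection at Step~4, and after a
successful step of length at least one. It is unchanged by a rejection at
Step~5. Hence $x_k=x_j+s_j$ for a successful iteration $j<k$ with $t_j<1$.

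Lemma~\ref{one}, applied to the iterations before $k$, gives
$\sigma_j\le\sigma_{\max}$. By \eqref{desc} and $\rho_j\ge\eta_1$, we have
$\sigma_jt_j^3\le D$. As at the start of the proof of Lemma~\ref{one},
\[
\|\Delta_j\|\le\alpha(1-\theta)\|g_j\|\le\kappa_B+\sigma_jt_j^2
=\kappa_B+\sigma_j^{1/3}(\sigma_jt_j^3)^{2/3}
\le\kappa_B+(D^2\sigma_{\max})^{1/3}.
\]
Thus $\|\Delta_k\|\le Lt_j+\|\Delta_j\|+\|B_j-B_k\|\le\Ch$, a contradiction.
\end{proof}

Theorem~\ref{main} therefore covers the algorithm exactly as printed in
\cite{BGM}. The next example shows that, in this generality, $\Ch$ cannot be
replaced by $C$.

\begin{example}
Fix admissible $\theta,\alpha,\eta_1,\eta_2,\gamma_2$ with $\alpha>0$. Let
$\epsilon=e^{-2}$, $h=\alpha(1-\theta)\epsilon$ and $\sigma_0=4$. Fix
$\sigma_{\min}=4\gamma_1$ so small that
$(\epsilon/\sigma_{\min})^{1/2}>4/(h\sin^2\theta)$. For small $\lambda>0$, take
\[
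f(y,z)=\frac{e^{-\lambda y}}{\lambda}+\frac h2z^2\sin^2(\lambda y),\qquad
\flow=0,\quad x_0=0,\quad B_k=0,\quad C=\lambda,\quad\gamma_3=\lambda^{-1/2}.
\]
On the half-axis $y\ge0$, $z=0$, the gradient is $g=-(e^{-\lambda y},0)$. The
Hessian has norm $\lambda$ at $x_0$ and at most $h$ on the half-axis. So $B_k=0$
is admissible at $k=0$, and also whenever $\varphi_k=0$ and $\|g_k\|>\epsilon$.
The model is minimized by the axial step $(t,0)$ with $t=(\|g\|/\sigma)^{1/2}$.
If $t<1$, this step passes Step~4, has
$\rho=(1-e^{-\lambda t})/(\lambda t)\ge\eta_2$, and sets the flag to zero.

Take axial steps with $\sigma=4$ until $\lambda y\ge1$, and lower $\sigma$ to
$\sigma_{\min}$ on the last of them. Then try $s=t(\cos\theta,\sin\theta)$, where
$t=(\|g\|/\sigma_{\min})^{1/2}>4/(h\sin^2\theta)>1$. This step satisfies
\eqref{desc} since $\cos\theta>1/3$. It satisfies both \eqref{tcA} and
\eqref{tcB} since $\|r\|=2\|g\|\sin(\theta/2)$ and $\|g\|<1$. As $\lambda\to0$ we
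have $\sin^2(\lambda(y+t\cos\theta))\to\sin^21>1/2$, and so
\[
f(x+s)-f(x)\ge-t+\frac h4t^2\sin^2\theta>0 .
\]
The step is rejected. Raise $\sigma$ to $\gamma_3\sigma_{\min}$, keep it there,
and resume the axial steps. Their length is now $O(\lambda^{1/4})$, and
termination requires $\lambda y\ge2$. The run therefore has at least a constant
times $\lambda^{-5/4}$ successful iterations.

On the other hand, all trial segments lie in the region $y\ge0$,
$|z|\le\sigma_{\min}^{-1/2}$. There the second derivatives of $f$ are $O(1)$ and
the third derivatives are $O(\lambda)$. We may thus take $\kappa_B=0$,
$\kappa_H=O(1)$ and $L=O(\lambda)$. The formulas with $\Ch=C$ would give
$\sigma_{\max}=4$ and $\IS\le\IT=O(\lambda^{-1})$, which the run exceeds.
\end{example}

\section{Related work}\label{related}
The Taylor estimates \eqref{taylor}, and their use in relating the step to the
next gradient, go back to Nesterov and Polyak \cite{NP}. Cartis, Gould and Toint
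\cite{ARC1,ARC2} developed the adaptive method with inexact Hessians and
introduced criterion \eqref{tcB}. The ratio $\rho_k$, the use of \eqref{desc} and
the way of bounding $\sigma_k$ follow Birgin et al.\ \cite{Birgin}. These
classical ingredients are retained, and reproved, in Lemma~\ref{one}.

Bellavia, Gurioli and Morini \cite{BGM} use the case $t<1$ of \eqref{key} to
bound the Hessian error, and the threshold $\sigma_*$ is theirs. Bellavia and
Gurioli \cite{BG} analyze a stochastic extension of the same algorithm. Both
cases of \eqref{key} appear in the proof of \cite[Lemma~3.1]{BG}, where they
control the gradient error. Long steps are handled in \cite[Lemma~3.2]{BG} by
assuming a bound $\kappa_g$ on the gradient estimates and
$C\ge\alpha(1-\theta)\kappa_g$. In the deterministic setting,
Proposition~\ref{Chat} dispenses with these assumptions. For criterion
\eqref{tcB}, both papers compare $\|g_k\|$ with $\|\nabla f(x_k+s_k)\|$ through a
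bound on the exact Hessian or a Lipschitz constant of the gradient, and then
absorb a term. Applying \eqref{key} to the residual removes that argument and
its hypothesis.

The idea of a potential that decreases at unsuccessful iterations as well is
taken from Blanchet et al.\ \cite{BCMS} and Curtis and Scheinberg \cite{CS}. For
cubic regularization with exact Hessians, \cite[Section~4.3]{CS} uses a weighted
sum of $F_k$ and $\|g_k\|^{3/2}/\sigma_k$, and a logarithm of the stepsize occurs
in a linesearch potential in \cite[Section~4.4]{CS}. A function of $x_k$ and
$\sigma_k$ alone does not change at a rejection in Step~4. In $\Phi_k$, the term
$Q_k$ accounts for these rejections, while $R_k$ is the one-step form of the
count in \cite[Lemma~2.4]{Birgin}. The integer parts allow the potential to
reproduce $\IT$ term by term.

\section{Conclusions and perspectives}
The complexity bound for ARC with dynamic Hessian accuracy follows from one
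estimate on a single step and one potential function. The argument keeps the
explicit constants, covers both stopping criteria together, and needs no bound on
the exact Hessian or on the gradients. It assumes that the tolerance in Step~2 is
always met. We have not examined whether the same potential shortens the analysis
in expectation of \cite{BG}, where that tolerance may fail with positive
probability.

\begin{thebibliography}{9}

\bibitem{BG}
S.~Bellavia and G.~Gurioli,
\emph{Stochastic analysis of an adaptive cubic regularisation method under
inexact gradient evaluations and dynamic Hessian accuracy},
arXiv:2001.10827 (2020).

\bibitem{BGM}
S.~Bellavia, G.~Gurioli and B.~Morini,
\emph{Adaptive cubic regularization methods with dynamic inexact Hessian
information and applications to finite-sum minimization},
IMA J. Numer. Anal., 41 (2021), pp.~764--799.
Statements and numbering refer to arXiv:1808.06239.

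\bibitem{Birgin}
E.~G.~Birgin, J.~L.~Gardenghi, J.~M.~Mart\'inez, S.~A.~Santos and Ph.~L.~Toint,
\emph{Worst-case evaluation complexity for unconstrained nonlinear optimization
using high-order regularized models},
Math. Program., 163 (2017), pp.~359--368.

\bibitem{BCMS}
J.~Blanchet, C.~Cartis, M.~Menickelly and K.~Scheinberg,
\emph{Convergence rate analysis of a stochastic trust-region method via
supermartingales},
INFORMS J. Optim., 1 (2019), pp.~92--119.

\bibitem{ARC1}
C.~Cartis, N.~I.~M.~Gould and Ph.~L.~Toint,
\emph{Adaptive cubic regularisation methods for unconstrained optimization.
Part I: motivation, convergence and numerical results},
Math. Program., 127 (2011), pp.~245--295.

\bibitem{ARC2}
C.~Cartis, N.~I.~M.~Gould and Ph.~L.~Toint,
\emph{Adaptive cubic regularisation methods for unconstrained optimization.
Part II: worst-case function- and derivative-evaluation complexity},
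Math. Program., 130 (2011), pp.~295--319.

\bibitem{CGT}
C.~Cartis, N.~I.~M.~Gould and Ph.~L.~Toint,
\emph{Complexity bounds for second-order optimality in unconstrained
optimization},
J. Complexity, 28 (2012), pp.~93--108.

\bibitem{CS}
F.~E.~Curtis and K.~Scheinberg,
\emph{Adaptive stochastic optimization},
arXiv:2001.06699 (2020).

\bibitem{NP}
Yu.~Nesterov and B.~T.~Polyak,
\emph{Cubic regularization of Newton method and its global performance},
Math. Program., 108 (2006), pp.~177--205.

\end{thebibliography}
\end{document}
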